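# Rank Likelihood Ratios are Inadmissible for Post-hoc Tests of Exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The likelihood ratio of the ranks is the canonical e-value for comparing two samples when the effect is modelled but the baseline distribution is unknown. We show that it maximizes the worst-case e-power over baselines, and that it is nevertheless inadmissible. For smooth alternatives and large samples, we construct an exact permutation e-value with strictly larger e-power against every pair of continuous distributions. The same e-value attains the optimal growth rate against every such pair, so that protection against misspecification costs no e-power anywhere. For a single modelled effect, the gain can also be kept bounded away from zero under the model itself, at any prescribed baseline. Cox's partial likelihood ratio is inadmissible as soon as each sample contains two observations.

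*Keywords:* permutation test, rank likelihood, e-values, post-hoc valid inference, admissibility, Stein phenomenon.

## 1 Introduction

Consider two real-valued samples, collected in $Z=(X_1,\dots,X_m,Y_1,\dots,Y_n)$ with $N=m+n$, and the hypothesis

$$H_0: Z \text{ is exchangeable.}$$

Koning [2024] shows that the exact post-hoc p-values for this hypothesis are the reciprocals of the e-values

$$e(Z)=\frac{T(Z)}{\mathbb E_{\overline P}\,T(\overline PZ)},$$

where $T$ is a non-negative statistic and $\overline P$ is a uniform random permutation. If the samples are drawn independently from $F$ and $G$, the performance of $e$ is measured by its *e-power* $\mathbb E_{F,G}\log e$. For known $F$ and $G$, the best $T$ is their joint density.

In applications one rarely knows this much. One typically models the effect, as $G=\Psi\circ F$, and leaves the baseline $F$ unspecified. Passing to ranks removes $F$, and leads to a likelihood ratio on the group in the sense of Koning [2024, Section 5.3]. Under proportional hazards, this is the partial likelihood ratio of Cox [1972].

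A feature of Koning's framework is that it does not force us to use ranks. We ask whether this freedom is of any use to an analyst who does not know the baseline, and who refuses to lose e-power against any alternative. It turns out that it is.

### 1.1 Methodological contributions

Our first contribution is an exact e-value $e^*$ that improves on the rank likelihood ratio $e_\Psi$ everywhere:

$$\mathbb E_{F,G}\log e^*>\mathbb E_{F,G}\log e_\Psi\qquad\text{for all continuous }F,G. \tag{1}$$

This holds once the samples exceed a size that does not depend on $F$ and $G$. It also holds if $\Psi$ is learned through a prior (Theorem 1).

The improvement is large when the model is wrong. Our e-value has the optimal growth rate against every pair $(F,G)$, so that the difference in (1) is linear in $N$ away from the model (Corollary 1). Adaptivity is usually bought with some e-power under the working model. Here, none is given up.

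Our second contribution concerns the case in which the model is right. For any guess $F_0$ of the baseline, we can retain (1) and gain a fixed positive amount at $(F_0,\Psi\circ F_0)$, however large $N$ is (Theorem 2). The inadmissibility therefore survives in the limit.

Finally, we show that Cox's partial likelihood ratio and the natural post-hoc versions of linear rank tests are inadmissible for all $m,n\ge2$ (Theorem 3).

### 1.2 Technical contributions

The starting point is that the size of the intersection of two intervals is a positive semidefinite kernel, whereas the indicator that they intersect is not. We use this to build a rank statistic with a negative mean under the model. After multiplication by a spacing of the data, its mean becomes an average of squares under every $(F,G)$. The gap between the two yields a gain of order $N^{-4}$.

For the non-vanishing gain, we exploit the correlation between ranks and order statistics through a superharmonic function. This argument is only valid near $F_0$, and switching it off further away causes a loss. In a sufficiently high dimension the loss is of order $N^{-5}$, and the first construction absorbs it.

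### 1.3 Related literature

Rank likelihoods go back to Hoeffding [1951], and Kalbfleisch and Prentice [1973] identify the partial likelihood as one. Ranks also underlie the conformal martingales of Vovk [2021] and Lardy and Pérez-Ortiz [2024]. The latter prove log-optimality within the rank filtration, and beyond it if the ranks are independent of the orbit.

Ter Schure et al. [2020] use the partial likelihood ratio as an e-value. They show that its factors maximize the conditional worst-case e-power, the GROW criterion of Grünwald et al. [2024], among factors that depend only on the risk sets. Pérez-Ortiz et al. [2024] prove that invariant likelihood ratios are GROW for amenable locally compact groups. This does not cover the monotone transformations that produce ranks. To our knowledge, admissibility of the rank likelihood ratio in terms of e-power has not been studied. This notion differs from the pathwise admissibility of Ramdas et al. [2022].

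The closest result in spirit is due to Brown [1988], who improves on the best invariant estimator of a continuous distribution function by comparing the data to a fixed point. We borrow the idea of such fixed reference points. The use of superharmonic functions is due to Stein [1981], and was carried over to logarithmic loss by Komaki [2001] and George et al. [2006].

The optimal two-sample growth rate, and procedures that attain it, appear in Ramdas [2026]. What we add is that this rate is compatible with the exact inequality (1).

### 1.4 Notation and underlying assumptions

Throughout, $F$ and $G$ are continuous distribution functions. Ties then have probability zero, and we set all e-values to 1 on samples with ties. A measurable $e\ge0$ is *valid* if $\mathbb E_{\overline P}\,e(\overline Pz)\le1$ for all $z$, and *exact* if equality holds. We say that $e^*$ *dominates* $e$ if its e-power is strictly larger for all $F,G$. A dominated e-value is in particular inadmissible.

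We write $\nu=m/N$. Statements for large $N$ assume $\gamma\le\nu\le1-\gamma$ for a fixed $\gamma\in(0,1/2]$. The constants $c,C>0$ may change between occurrences. Unless stated otherwise, they and the meaning of 'large' depend only on $\gamma$ and the model. A probability is *negligible* if it is at most $C\exp(-N^c)$.

## 2 Rank likelihood ratios

### 2.1 Definition and worst-case optimality

Let $Z_{(1)}<\dots<Z_{(N)}$ be the pooled order statistics. The *word* $w(Z)\in\{X,Y\}^N$ records the sample to which each of them belongs. A *rank e-value* is a function of the word.

Let $\Psi$ be a continuous distribution function on $[0,1]$. Under $(F,\Psi\circ F)$, the law $R_\Psi$ of the word does not depend on $F$. For a prior $\Pi$ on $\Psi$, we define

$$R=\int R_\Psi\,d\Pi(\Psi),\qquad e_\Pi(z)=\binom Nn R(w(z)),$$

and we write $e_\Psi$ if $\Pi$ is a point mass. Let $R[f]=\sum_wR(w)f(w)$. As the word of $\overline Pz$ is uniform, every function $f$ of the word satisfies

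$$\mathbb E_{\overline P}\,(e_\Pi f)(\overline Pz)=R[f]. \tag{2}$$

Hence $e_\Pi$ is exact. By Gibbs' inequality, it uniquely maximizes the $\Pi$-averaged e-power among rank e-values, so that no rank e-value dominates it. It is also optimal in the worst case among all e-values.

**Proposition 1.** *Suppose that $\Pi$-almost every $\Psi$ is absolutely continuous. For every valid $e$,*

$$\inf_F\int\mathbb E_{F,\Psi\circ F}\log e\;d\Pi(\Psi)\le R[\log e_\Pi].$$

Any improvement must therefore use the magnitudes of the data, and its margin must depend on $F$. Proofs that are not given in the text can be found in Appendix A.

### 2.2 A smoothness condition

The *curve* of $(F,G)$ is the set $\{(F(x),G(x)):-\infty\le x\le\infty\}$. The curve of $(F,\Psi\circ F)$ is the graph of $\Psi$, which we identify with $\Psi$. We compare such sets by the Hausdorff distance $\operatorname{dist}$ for the maximum norm.

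**Condition 1.** *There are a $\Psi_0$, an interval $J=[u_-,u_+]\subset(0,1)$ of positive length, a sign $\sigma\in\{-1,1\}$ and constants $B\ge1$, $\varepsilon_0>0$ with the following properties. Every ball around $\Psi_0$ has positive prior mass. Moreover, $\Pi$-almost every $\Psi$ with $\operatorname{dist}(\Psi,\Psi_0)\le\varepsilon_0$ has a twice continuously differentiable density $\rho$ on $J$, with*

$$1/B\le\rho\le B,\qquad 1/B\le\sigma\rho'\le B,\qquad|\rho''|\le B .$$

**Example 1** (A single effect)**.** A point mass satisfies Condition 1 if $\Psi$ is three times continuously differentiable near some interior point at which $\Psi''\ne0$.

**Example 2** (Learning the effect size)**.** Proportional hazards corresponds to $\Psi(u)=1-(1-u)^\theta$, and a Gaussian shift to $\Psi(u)=\Phi(\Phi^{-1}(u)-\mu)$. In both families, curves near a given curve have parameters near its parameter. Hence every prior on the parameter satisfies Condition 1, except for the point mass at no effect.

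## 3 Dominating the rank likelihood ratio

### 3.1 Adaptation at no cost

Fix a probability measure $\Lambda$ on $\mathbb R$ with full support. It serves as a ruler, and need not be related to the data. For a set of ranks $\mathcal R$, put

$$\omega_r=\Lambda\big([Z_{(r)},Z_{(r+1)})\big),\qquad\omega=\sum_{r\in\mathcal R}\omega_r .$$

These quantities are permutation invariant and take values in $(0,1]$.

**Theorem 1.** *Suppose that $\Pi$ satisfies Condition 1 and $N$ is large. There is a set $\mathcal R$ of at least $cN$ consecutive ranks such that the following holds. For every $\Lambda$ and every exact e-value $e^\dagger$, there is an exact e-value $e^*$ with*

$$\mathbb E_{F,G}\log e^*-\mathbb E_{F,G}\log e_\Pi\ \ge\ cN^{-4}\,\mathbb E_{F,G}\,\omega\ >0\qquad\text{for all }F,G, \tag{3}$$

*and, on every sample without ties,*

$$e^*\ge\tfrac12e_\Pi+cN^{-4}\,\omega\,e^\dagger. \tag{4}$$

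The e-value $e^\dagger$ is arbitrary. By (4), $e^*$ captures its evidence up to a factor of order $N^{-4}\omega$. By (3), this happens without any loss relative to $e_\Pi$.

To exploit this, let $\nu\to\nu_\infty\in(0,1)$, and define the weighted Jensen–Shannon divergence

$$\mathcal I(F,G)=\nu_\infty\mathrm{KL}(F\|H)+(1-\nu_\infty)\mathrm{KL}(G\|H),\qquad H=\nu_\infty F+(1-\nu_\infty)G.$$

**Corollary 1.** *Fix $\Lambda$. One can choose $e^\dagger$ so that, for every $F,G$,*

$$N^{-1}\,\mathbb E_{F,G}\log e^*\to\mathcal I(F,G).$$

*No valid e-values have a larger rate. If the curve of $(F,G)$ is at a positive distance from the support of $\Pi$, then $\limsup N^{-1}\mathbb E_{F,G}\log e_\Pi<\mathcal I(F,G)$.*

For instance, the improved partial likelihood ratio grows at the optimal rate under crossing hazards. It still has more e-power than the original if the hazards are proportional with exactly the hypothesized ratio.

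### 3.2 A gain that does not vanish

The margin in (3) tends to zero. This leaves open whether $e_\Psi$ is approximately admissible under its own model, which our next result rules out.

**Theorem 2.** *Suppose that the point mass at $\Psi$ satisfies Condition 1 and $N$ is large. For every continuous $F_0$, there is an exact e-value $e^{**}$ that dominates $e_\Psi$ and satisfies*

$$\mathbb E_{F,\Psi\circ F}\log e^{**}-\mathbb E_{F,\Psi\circ F}\log e_\Psi\ge c\qquad\text{whenever }\|F-F_0\|_\infty\le N^{-1/2}.$$

*Moreover, $e^{**}\ge e^*/2$, where $e^*$ is given by Theorem 1 for any chosen $e^\dagger$ and a ruler that does not depend on $N$.*

By the last statement, $e^{**}$ can be given the optimal growth rate as well. The situation resembles James–Stein estimation: a good guess is rewarded, and a bad guess is never punished.

### 3.3 Small samples

**Theorem 3.** *Let $m,n\ge2$. Each of the following is dominated by an exact e-value.*

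1. *Cox's partial likelihood ratio, that is, $e_\Psi$ with $\Psi(u)=1-(1-u)^\theta$ and $\theta\neq1$.*
2. *The e-value based on $T=f\big(\sum_{j:w_j=Y}a_j\big)$, where $a_1<\dots<a_N$ and $f$ is positive, strictly increasing and log-concave.*

The second case includes exponential and linear bets on the Wilcoxon statistic.

**Example 3** (Batches)**.** Suppose that batches of $m$ controls and $n$ treated units arrive over time, similar to the experiment in Koning [2024, Section 7.1]. Products of exact e-values are test martingales for within-batch exchangeability. If the batches are i.i.d. from any $(F,G)$, the strong law of large numbers shows that the product of the improved e-values exceeds the product of the rank e-values by an exponentially growing factor.

**Remark 1.** Our results concern uncensored data, and give anytime validity across batches. We do not claim that the observation-by-observation rank martingale is dominated as an e-process. The constants we obtain are small and not optimized, so that the constructions establish what is possible and are not tuned for practical use.

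## 4 The construction

### 4.1 A statistic that is a square on average

Let $b\in\{1,2\}$ and $k\in\mathbb R^{2b}$. For a set $A$ of $2b$ observations, put $k(A)=k_j$ if $A$ contains exactly one $Y$ and this is its $j$th smallest element. Otherwise, put $k(A)=0$. Let $I(A)=[A_{(b)},A_{(b+1)})$ denote the middle gap of $A$.

For $2b\le r\le N-2b$, the *block* at $r$ consists of the observations with ranks $r-2b+1,\dots,r+2b$. A *split* is an ordered partition $(A,A')$ of the block, in which both sets take $b$ elements from its lower half and $b$ from its upper half. We define the rank statistic

$$D_r=\binom{2b}{b}^{-2}\sum_{\text{splits}}k(A)k(A').$$

It vanishes outside the event $\mathcal E_r$ that the block contains exactly two $Y$'s.

Let $\mathcal F_r$ be generated by the set of indices in the block and the values of all other observations. Given $\mathcal F_r$, the observations in the block are independent. Their laws are $F$ or $G$, conditioned on the *block interval* $(Z_{(r-2b)},Z_{(r+2b+1)})$, where $Z_{(0)}=-\infty$ and $Z_{(N+1)}=\infty$.

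**Lemma 1.** *Let $A,A'$ be independent sets, each consisting of $2b-1$ $X$'s and one $Y$ drawn independently from these conditional laws. On $\mathcal E_r$,*

$$\mathbb E[D_r\mid\mathcal F_r]=c_b\,\mathbb E\big[k(A)k(A')\,\mathbb I\{I(A)\cap I(A')\ne\emptyset\}\big], \tag{5}$$

$$\mathbb E[\omega_rD_r\mid\mathcal F_r]=c_b\int\big(\mathbb E[k(A)\,\mathbb I\{x\in I(A)\}]\big)^2\,d\Lambda(x)\ \ge0, \tag{6}$$

*where $c_b=1$ if $b=1$ and $c_b=10/9$ if $b=2$.*

*Proof.* A partition of the block into two sets of size $2b$ is a split if and only if their middle gaps intersect. In that case, the intersection is $[Z_{(r)},Z_{(r+1)})$. Only the $2\binom{4b-2}{2b-1}$ ordered partitions of the indices with one $Y$ in each set contribute, and each has the conditional law of $(A,A')$. This gives (5). Multiplying by $\omega_r$ replaces the indicator by $\Lambda(I(A)\cap I(A'))$, so that (6) follows from Fubini's theorem and independence. □

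### 4.2 From a negative mean to a better e-value

A permutation average treats $\omega_r$ as a constant, and so only involves (5). The e-power involves (6) instead. If the former is negative on average, we can profit from the difference.

**Lemma 2.** *Let $e>0$ be an exact rank e-value and $R=e/\binom Nn$. Suppose that for each $r\in\mathcal R$, a function $S_r$ of the word satisfies*

$$|S_r|\le1,\qquad\mathbb E_{F,G}[\omega_rS_r]\ge0\ \text{ for all }F,G,\qquad R[S_r]\le-\delta<0 .$$

*Put $S=\sum_{r\in\mathcal R}\omega_r(S_r-R[S_r])$ and $\tau=\delta^2/64$. For every exact $e^\dagger$,*

$$e^*=(1-\tau\omega)(1+\delta S/8)\,e+\tau\omega\,e^\dagger$$

*is exact. It satisfies $e^*\ge e/2+\tau\omega e^\dagger$, and $\mathbb E_{F,G}\log(e^*/e)\ge2\tau\,\mathbb E_{F,G}\,\omega$ for all $F,G$.*

*Proof.* By (2), $eS$ averages to zero on every orbit, so that $e^*$ is exact. We have $|S|\le2\omega$ and $\delta\le1$, which gives the pointwise bound. Furthermore, $\mathbb E S\ge\delta\,\mathbb E\omega$. Dropping $e^\dagger$ and using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we find

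$$\mathbb E\log(e^*/e)\ge\big(-2\tau+\delta^2/8-\delta^2/16\big)\,\mathbb E\omega=2\tau\,\mathbb E\omega. \qquad\square$$

### 4.3 Choosing the kernel

We take $b=2$ and

$$k_j=\kappa_j+\lambda,\qquad\kappa=(1,-2,2,-1).$$

Given two observations on either side of a point, the contrast $\kappa$ extrapolates the density ratio linearly from both sides, and so estimates its jump at that point. At a fixed point this jump is zero. At a point selected by rank, the estimate has a bias proportional to the slope of the density ratio. The constant $\lambda$ picks up this bias.

**Lemma 3.** *Let the $X$'s be uniform on $(0,1)$, and let the $Y$'s have a density $g$ with $|g(x)-1-\beta(x-1/2)|\le h^2$, where $|\beta|\le h\le1$. Then, for an absolute constant $C$,*

$$\mathbb E\big[k(A)k(A')\,\mathbb I\{I(A)\cap I(A')\ne\emptyset\}\big]\le-\frac{\lambda\beta}{35}+\lambda^2+C(h^3+|\lambda|h^2).$$

A block interval has a length of order $1/N$, and so does the slope $\beta$ after rescaling. A suitable $\lambda$ of this order then makes the bound negative.

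To state the consequence, take $\varepsilon=\min\{\varepsilon_0,\gamma|J|/20\}$ and $H_\Psi(u)=\nu u+(1-\nu)\Psi(u)$. Let $\mathcal R$ consist of the integers $r$ with

$$H_{\Psi_0}(u_-+\varepsilon)+3\varepsilon\le r/N\le H_{\Psi_0}(u_+-\varepsilon)-3\varepsilon. \tag{7}$$

As $H_{\Psi_0}$ increases at a rate of at least $\gamma$, it maps the middle third of $J$ at least $3\varepsilon$ inside these bounds. In particular, $|\mathcal R|\ge cN$.

**Lemma 4.** *Suppose that Condition 1 holds and $N$ is large. There is a $\lambda\in[-1,1]$ and, for every $r\in\mathcal R$, an $\mathcal F_r$-measurable function $\chi_r\in\{0,1\}$ of the word, such that $R[\chi_rD_r]\le-cN^{-2}$.*

*Proof of Theorem 1.* Apply Lemma 2 with $S_r=\chi_rD_r/9$. Its three conditions follow from $|k_j|\le3$, from (6), and from Lemma 4. Positivity holds because integrating over samples that lie in $J$ gives

$$e_\Pi\ge\Pi\{\operatorname{dist}(\Psi,\Psi_0)\le\varepsilon_0\}\,(|J|/B)^N. \tag{8}$$

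This proves (3) and (4). □

## A Omitted proofs

### A.1 Proof of Lemma 3

Write $k(A)=\kappa(A)+\lambda$, and let $\xi_1<\dots<\xi_4$ be an ordered uniform sample. For a bounded function $f$ of the ordered values of $A$,

$$\mathbb E[\kappa(A)f(A)]=\tfrac14\,\mathbb E\Big[f(\xi)\sum_j\kappa_jg(\xi_j)\Big]=\tfrac\beta4\,\mathbb E\Big[f(\xi)\sum_j\kappa_j\xi_j\Big]+O(h^2\|f\|_\infty),$$

since $\sum_j\kappa_j=0$. We use this in two ways.

First, given $\xi_2\le x<\xi_3$, the mean of $\xi$ is $\big(\frac x3,\frac{2x}3,\frac{1+2x}3,\frac{2+x}3\big)$, which is orthogonal to $\kappa$. Hence, uniformly in $x$,

$$q(x):=\mathbb E[\kappa(A)\,\mathbb I\{x\in I(A)\}]=O(h^2).$$

Second, given $\xi_2=x$, the mean of $\xi$ is $\big(\frac x2,x,\frac{1+2x}3,\frac{2+x}3\big)$, whose inner product with $\kappa$ is $-x/2$. Hence

$$\mathbb E[\kappa(A)f(A_{(2)})]=-\tfrac\beta8\,\mathbb E[\xi_2f(\xi_2)]+O(h^2\|f\|_\infty). \tag{9}$$

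We also have $p(x):=\mathbb P(x\in I(A))=6x^2(1-x)^2+O(h)$.

Almost surely, the two middle gaps intersect if and only if exactly one of them contains the left endpoint of the other. By symmetry, the expectation in the lemma therefore equals

$$2\,\mathbb E\big[(\kappa(A)+\lambda)\big(q(A_{(2)})+\lambda p(A_{(2)})\big)\big].$$

We expand this product. The term with $\kappa q$ is $O(h^3)$ by (9), and the term with $\lambda q$ is $O(|\lambda|h^2)$. The term with $\lambda^2p$ is $\lambda^2$ times the probability that the gaps intersect. For the remaining term, $\xi_2$ has density $12x(1-x)^2$, so that

$$\mathbb E[6\xi_2^3(1-\xi_2)^2]=72\int_0^1x^4(1-x)^4\,dx=\tfrac4{35}.$$

By (9), this term is $-\lambda\beta/35+O(|\lambda|h^2)$. □

### A.2 Proof of Lemma 4

We take $F$ uniform and $G=\Psi$. Put $K=\lceil N^{1/4}\rceil$. The *window* at $r$ consists of the observations with ranks $r-K+1,\dots,r+K$. Let $\mathcal H_r\subseteq\mathcal F_r$ be generated by its set of indices and the values outside it. In Steps 1 and 2, $\Psi$ is within $\varepsilon$ of $\Psi_0$ and satisfies the bounds in Condition 1.

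*Step 1: the window is regular.* Let $\mathcal G_r\in\mathcal H_r$ be the event that $(Z_{(r-K)},Z_{(r+K+1)})$ lies in $J$, has a length $L\in[cK/N,CK/N]$, and contains at least $cK$ observations of each sample. We show that its complement has negligible probability.

Closeness of the curves gives $H_\Psi(u_-)\le H_{\Psi_0}(u_-+\varepsilon)+\varepsilon$ and $H_\Psi(u_+)\ge H_{\Psi_0}(u_+-\varepsilon)-\varepsilon$. By (7) and Hoeffding's inequality, the interval lies in $J$, except with negligible probability.

Next, divide $J$ into equal cells with a length between $K/(16BN)$ and $K/(8BN)$. The expected count of either sample in a cell lies between $\gamma K/(16B^2)$ and $K/8$. By Chernoff's inequality, all counts are within a factor 2 of their means, except with negligible probability. Every cell then holds at most $K/2$ observations, and at least $cK$ of each sample. A subinterval of $J$ with exactly $2K$ observations thus contains at least one and at most $C$ full cells. This proves the claim.

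*Step 2: the conditional mean is negative.* We work on $\mathcal G_r$. Let $\ell\le L$ be the length of the block interval, and rescale this interval to $(0,1)$. A Taylor expansion around its midpoint shows that Lemma 3 applies with $h=B^2\ell$ and $\sigma\beta\ge\ell/B^2$. Take $\lambda=\sigma\lambda_0/N$ for a constant $\lambda_0>0$. Since $\ell\le CN^{-3/4}$, (5) gives

$$\mathbb E[D_r\mid\mathcal F_r]\le\frac{10}9\Big(-\frac{\lambda_0\,\ell\,\mathbb I_{\mathcal E_r}}{35B^2N}+\frac{\lambda_0^2}{N^2}\Big)+O(N^{-9/4}).$$

Given $\mathcal H_r$, the $2K$ observations in the window are independent. Their joint density relative to an i.i.d. uniform sample on the window's interval is at least $(1-B^2L)^{2K}\ge1/2$. For such a uniform sample, $\ell$ has mean $9L/(2K+1)$, and the letters are arranged uniformly and independently of $\ell$. As both letters make up a proportion of at least $c$, the event $\mathcal E_r$ then has a probability of at least $c$.

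It follows that $\mathbb E[\ell\,\mathbb I_{\mathcal E_r}\mid\mathcal H_r]\ge c/N$, where $c$ does not depend on $\lambda_0$. For a sufficiently small $\lambda_0$, we obtain

$$\mathbb E[D_r\mid\mathcal H_r]\le-cN^{-2}\qquad\text{on }\mathcal G_r. \tag{10}$$

*Step 3: averaging over the prior.* Let $m_j$ and $n_j$ count the $X$'s and $Y$'s among the $j$ smallest observations. Put

$$\widehat\Psi_r=\{(m_j/m,\,n_j/n):0\le j\le N,\ |j-r|\ge K\},\qquad\chi_r=\mathbb I\{\operatorname{dist}(\widehat\Psi_r,\Psi_0)\le\varepsilon/2\}.$$

Then $\chi_r$ is an $\mathcal H_r$-measurable function of the word. The distance from $\widehat\Psi_r$ to $\Psi$ is at most $K/(\gamma N)$ plus the larger uniform error of the two empirical distribution functions. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, it exceeds $\varepsilon/4$ with negligible probability, uniformly over all $\Psi$.

Recall that $|D_r|\le9$. If $\operatorname{dist}(\Psi,\Psi_0)>\varepsilon$, then $R_\Psi[\chi_r]$ is negligible, and so is $|R_\Psi[\chi_rD_r]|$. For almost every other $\Psi$, (10) shows that $R_\Psi[\chi_rD_r]\le-cN^{-2}R_\Psi[\chi_r]$, up to a negligible term. Finally, $R_\Psi[\chi_r]\ge1/2$ on the ball of radius $\varepsilon/4$, which has positive prior mass. Integrating over $\Pi$ proves the lemma. □

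### A.3 Proof of Corollary 1

As $H^N$ is exchangeable, the variational formula for the Kullback–Leibler divergence shows that every valid $e$ satisfies

$$\mathbb E_{F,G}\log e\le m\,\mathrm{KL}(F\|H)+n\,\mathrm{KL}(G\|H)=N\,\mathcal I(F,G)+o(N). \tag{11}$$

To attain this, we use a standard histogram mixture. Take nested finite interval partitions of $\mathbb R$ that generate the Borel sets. In the $j$th partition, let cell $l$ contain $t_l$ observations, of which $y_l$ are $Y$'s. Let $M_j$ be the number of vectors $(y_l)$ that are possible given $(t_l)$, which is at most polynomial in $N$. Then

$$e_j=\binom Nn\Big/\Big(M_j\prod_l\binom{t_l}{y_l}\Big)$$

is exact, and so is $e^\dagger=\sum_{j\ge1}2^{-j}e_j$. By Stirling's formula, $N^{-1}\log e_j$ converges in probability to the value of $\mathcal I$ for the discretized distributions. These values increase to $\mathcal I(F,G)$.

The interval measured by $\omega$ contains at least $cN$ observations. By the Glivenko–Cantelli theorem, its $H$-mass is at least $c/2$ with probability tending to one. It then contains one of finitely many fixed open intervals between quantiles of $H$, each of which has positive $\Lambda$-mass. Hence $\omega$ is bounded away from zero in probability.

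By (4), $N^{-1}\log e^*$ therefore exceeds any number below $\mathcal I(F,G)$ with probability tending to one. It is bounded from below by (4) and (8). Together with (11), this proves the convergence.

For the last claim, let the distance to the support be $3a>0$. Let $\mathcal A$ be the rank event that the set of points $(m_j/m,n_j/n)$ is within $a$ of the curve of $(F,G)$. By the DKW inequality, $\mathbb P_{F,G}(\mathcal A)\to1$ and eventually $R(\mathcal A)\le\exp(-c'N)$, for some $c'>0$ that depends on $a$. By (2), $\frac12(1+\exp(c'N)\mathbb I_{\mathcal A})\,e_\Pi$ is valid. Applying (11) to it shows that the rate of $e_\Pi$ is at most $\mathcal I(F,G)-c'$. □

### A.4 Proof of Theorem 2

Let $d=106$. Fix $u_1<\dots<u_d$ in the middle third of $J$, and choose $x_l$ with $F_0(x_l)=u_l$. Write $\Psi_l=\Psi(u_l)$ and $\rho_l=\rho(u_l)$. We take a ruler with full support that puts a mass of at least $1/(2d)$ on each $x_l$. Let $T_l$ be the number of observations that are at most $x_l$. Then

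$$\omega\ge\mathbb I\{T_l\in\mathcal R\}/(2d)\qquad\text{for every }l. \tag{12}$$

We write $\mathbb E_0$ for the expectation under $(F_0,\Psi\circ F_0)$.

*Step 1: two correlated statistics.* Define

$$s^X_l=\frac{\#\{i:X_i\le x_l\}-mu_l}{\sqrt N},\qquad s^Y_l=\frac{\#\{i:Y_i\le x_l\}-n\Psi_l}{\sqrt N},$$

$$V_l=s_l^X+s_l^Y,\qquad\widetilde W_l=\frac{s^Y_l}{1-\nu}-\frac{\rho_l\,s_l^X}{\nu}.$$

The vector $V$ is permutation invariant, as $T_l=NH_\Psi(u_l)+\sqrt NV_l$. Under $\mathbb E_0$ both vectors are centered, and

$$\mathbb E_0[\widetilde W_lV_j]=\Psi_l(1-\Psi_j)-\rho_lu_l(1-u_j)+\mathbb I\{j<l\}\big(\Psi_j-\Psi_l-\rho_l(u_j-u_l)\big).$$

The first two terms have rank at most one each. The last is a strictly lower triangular matrix. Its entries below the diagonal are non-zero, because $\Psi$ is strictly convex or strictly concave on $J$. The sum thus has rank at least $d-3=103$.

Let $Q$ be the orthogonal projection onto its row space. Matrices with the same row space are row equivalent, so that some fixed invertible linear image $W$ of $\widetilde W$ satisfies $\mathbb E_0[WV']=Q$. The map $(s^X,s^Y)\mapsto(V,W)$ and its inverse are bounded uniformly in $\nu$.

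Now put

$$\alpha(v)=(1+|v|^2)^{-50},\qquad f(v,y)=\alpha(v)\big(|y|^2-\mathbb E_0|W|^2\big)-2y'Q\nabla\alpha(v).$$

The derivatives of $\alpha$ up to order four are $O(\alpha)$, and $\alpha(v+x)\le C\alpha(v)(1+|x|)^{100}$. Moreover,

$$-\operatorname{tr}\big(Q\nabla^2\alpha(v)\big)=\frac{100\,\alpha(v)}{1+|v|^2}\Big(\operatorname{tr}Q-\frac{102\,|Qv|^2}{1+|v|^2}\Big)\ge\frac{100\,\alpha(v)}{1+|v|^2}. \tag{13}$$

*Step 2: normalization.* Fix an orbit on which $V=v$ and $T=t$, with $|v|\le N^{1/20}$. On this orbit, $W$ is a function $W^t$ of the word, computed from its first $t_l$ letters for each $l$. We claim that

$$\mathbb E_0|W^t-W|^2\le CN^{-2/5}. \tag{14}$$

We may take $F_0$ uniform. Then $\sqrt N(\widetilde W_l^t-\widetilde W_l)=\zeta(Z_{(t_l)})-\zeta(u_l)$, where

$$\zeta(u)=\#\{i:Y_i\le u\}/(1-\nu)-\rho_l\,\#\{i:X_i\le u\}/\nu .$$

Let $h=2N^{-9/20}/\gamma$. By Hoeffding's inequality, $|Z_{(t_l)}-u_l|\le h$, except with negligible probability. For $|u-u_l|\le h$, the mean of $\zeta(u)-\zeta(u_l)$ is $O(Nh^2)=O(N^{1/10})$, and the increments of both counts have variance $O(N^{11/20})$.

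We apply Bernstein's inequality to these increments on a grid with mesh $1/N$, and use monotonicity of the counts between grid points. This gives $\sup_{|u-u_l|\le h}|\zeta(u)-\zeta(u_l)|\le CN^{3/10}$, except with negligible probability. As $|W^t-W|\le C\sqrt N$ always, (14) follows.

Since $\mathbb E_0f(v,W)=0$, (14) shows that $\bar f(v):=R_\Psi[f(v,W^t)]$ satisfies $|\bar f(v)|\le C\alpha(v)N^{-1/5}$. Define

$$\Delta=\mathbb I\{|V|\le N^{1/20}\}\,\big(f(V,W)-\bar f(V)\big).$$

For some constant $C_1$,

$$\Delta\ge\mathbb I\{|V|\le N^{1/20}\}\,\alpha(V)\big(|W|^2/2-C_1\big). \tag{15}$$

Let $0<a\le1/(2C_1)$. Then $a\Delta\ge-1/2$, and $(1+a\Delta)e_\Psi$ is an exact e-value by (2). Furthermore,

$$\log(1+a\Delta)\ge-2aC_1\,\alpha(V)\,\mathbb I\{|V|\le N^{1/20}\}. \tag{16}$$

*Step 3: the e-power near the guess.* Fix any $(F,G)$, and let $\bar V$ and $\bar W$ be the means of $V$ and $W$. The vector $(V-\bar V,W-\bar W)$ is a sum of $N$ independent centered terms with norm at most $C/\sqrt N$. It is therefore sub-Gaussian uniformly in $(F,G)$, and $\mathbb E\alpha(V)\le C\alpha(\bar V)$. In this step we assume $|\bar V|\le N^{1/20}/2$, and distinguish two cases by a large constant $M$.

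First, let $|\bar W|>M$. For some constant $M_0$, both $|V-\bar V|$ and $|W-\bar W|$ are at most $M_0$ with probability at least $1/2$. On this event, (15) gives $\Delta\ge cM'\alpha(\bar V)$, where $M'=(M-M_0)^2/2-C_1$. If $acM'\le1$, then using (16) on the complement yields

$$\mathbb E\log(1+a\Delta)\ge a\,\alpha(\bar V)\,(cM'/4-C).$$

Here $c$ and $C$ do not depend on $M$ or $a$. We fix $M$ so large that this is non-negative, and then restrict $a$ accordingly.

Second, let $|\bar W|\le M$. Then $F(x_l)-u_l$ and $G(x_l)-\Psi_l$ are $O(N^{-9/20})$. Following Lindeberg, we replace the $N$ centered terms one at a time by independent Gaussians, with the covariances that these terms have under $\mathbb E_0$. The function $x\mapsto f((\bar V,\bar W)+x)$ and its first three derivatives are bounded by $C\alpha(\bar V)(1+|x|)^{102}$. Each replacement thus changes the expectation by at most $C\alpha(\bar V)(N^{-1-9/20}+N^{-3/2})$, so that

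$$\mathbb Ef(V,W)=\mathbb Ef(V^\circ,W^\circ)+O\big(\alpha(\bar V)N^{-9/20}\big).$$

Here $(V^\circ,W^\circ)$ is Gaussian with mean $(\bar V,\bar W)$ and the covariance of $(V,W)$ under $\mathbb E_0$.

With $\alpha$ evaluated at $V^\circ$, Gaussian integration by parts gives

$$\mathbb E\big[\alpha\,(|W^\circ|^2-\mathbb E_0|W|^2)\big]=\mathbb E\big[|\bar W|^2\alpha+2\bar W'Q\nabla\alpha+\operatorname{tr}(Q\nabla^2\alpha)\big],$$

$$\mathbb E\big[(W^\circ)'Q\nabla\alpha\big]=\mathbb E\big[\bar W'Q\nabla\alpha+\operatorname{tr}(Q\nabla^2\alpha)\big].$$

Combining these with (13),

$$\mathbb Ef(V^\circ,W^\circ)=\mathbb E\big[|\bar W|^2\alpha-\operatorname{tr}(Q\nabla^2\alpha)\big]\ge\frac{c\,\alpha(\bar V)}{1+|\bar V|^2}.$$

The right-hand side is at least $c\,\alpha(\bar V)N^{-1/10}$. It dominates the replacement error and the contribution of $\bar f$. By the Cauchy–Schwarz inequality, it also dominates the effect of the indicator in $\Delta$, which is zero with negligible probability. Hence $\mathbb E\Delta$ has a lower bound of the same form.

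On the other hand, $\mathbb E\Delta^2\le C\alpha(\bar V)^2\le C\alpha(\bar V)/(1+|\bar V|^2)$. For a sufficiently small constant $a$, which we now fix,

$$\mathbb E\log(1+a\Delta)\ge a\,\mathbb E\Delta-a^2\,\mathbb E\Delta^2\ge\frac{c\,\alpha(\bar V)}{1+|\bar V|^2}. \tag{17}$$

*Step 4: the e-power away from the guess.* Now let $|\bar V|>N^{1/20}/2$. By (16),

$$\mathbb E\log(1+a\Delta)\ge-CN^{-5}\,\mathbb P(|V|\le N^{1/20})-C\,\mathbb P(|V|\le N^{1/20}/4).$$

If $|V|\le N^{1/20}$, every $T_l$ lies in $\mathcal R$, at a distance of at least $2\varepsilon N$ from both ends. By (12), the first probability is at most $2d\,\mathbb E\omega$.

On the second event, some $T_l$ in addition takes a value $t$ with $|t-\mathbb ET_l|\ge cN^{11/20}$. Let $\pi$ be the probability mass function of $T_l$. Then $\pi(t)$ is negligible by Hoeffding's inequality. As a convolution of two binomials, $\pi$ is log-concave.

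Let $t^*$ be a mode, so that $\pi(t^*)\ge1/(N+1)$, and let $t'$ be the point of $\mathcal R$ nearest to it. Then $t'$ lies between $t$ and $t^*$, and $|t'-t|\ge2\varepsilon|t^*-t|$. Log-concavity and (12) give

$$\pi(t)\le\pi(t')\big(\pi(t)/\pi(t^*)\big)^{2\varepsilon}\le2d\,\big((N+1)\pi(t)\big)^{2\varepsilon}\,\mathbb E\omega .$$

Summing over $l$ and $t$ bounds the second probability by $N^{-5}\mathbb E\omega$. Together with Step 3, we have shown that

$$\mathbb E_{F,G}\log(1+a\Delta)\ge-CN^{-5}\,\mathbb E_{F,G}\,\omega\qquad\text{for all }F,G. \tag{18}$$

*Step 5: conclusion.* Let $e^{**}=\frac12e^*+\frac12(1+a\Delta)e_\Psi$, which is exact. By concavity,

$$\mathbb E\log(e^{**}/e_\Psi)\ge\tfrac12\,\mathbb E\log(e^*/e_\Psi)+\tfrac12\,\mathbb E\log(1+a\Delta).$$

By (3) and (18), this is at least $\frac12(cN^{-4}-CN^{-5})\,\mathbb E\omega>0$ for all $F,G$. If $G=\Psi\circ F$ and $\|F-F_0\|_\infty\le N^{-1/2}$, then $|\bar V|\le C$ and $|\bar W|\le CN^{-1/2}$. In that case, (17) gives the constant gain. □

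### A.5 Proof of Theorem 3

We take $b=1$ and $r=N-2$, so that the block consists of the four largest observations. Then $D_r$ equals $k_1^2$ on the block word $YYXX$ and $k_2^2$ on $XXYY$. It equals $k_1k_2/2$ on the four *mixed* words, which have one $Y$ in each half. By (6) and Lemma 2, it suffices to find $k$ and an $\mathcal F_r$-measurable rank indicator $\chi$ with $R[\chi D_r]<0$, since we can then rescale $k$.

*Part 1.* Take $\chi=1$, and let the samples be exponential with rates $1$ and $\theta$. The event $\mathcal E_r$ has positive probability. By lack of memory, the conditional probabilities of $YYXX$, $XXYY$ and a mixed word are proportional to

$$\theta^2(1+2\theta),\qquad2+\theta,\qquad6\theta(1+\theta).$$

Hence $R[D_r]$ is a positive multiple of

$$\theta^2(1+2\theta)k_1^2+3\theta(1+\theta)k_1k_2+(2+\theta)k_2^2 .$$

This form has discriminant $\theta^2(1-\theta)^2>0$, so that it takes negative values.

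*Part 2.* Let $\chi$ indicate that the first $N-4$ letters form a fixed word with $n-2$ $Y$'s. Let $e_1$ and $e_2$ be the e-values of its completions by $YYXX$ and $XXYY$, and let $\bar e$ be the average over the mixed completions. Then $R[\chi D_r]$ is a positive multiple of $e_1k_1^2+2\bar e\,k_1k_2+e_2k_2^2$.

The mixed words form two complementary pairs. In each pair, the two score sums lie between those of $YYXX$ and $XXYY$, and have the same total as these. By log-concavity, the product of the two e-values in a pair is at least $e_1e_2$. The inequality of arithmetic and geometric means now gives $\bar e^2\ge e_1e_2$. This is strict, because $YXYX$ and $XYXY$ have different e-values. The form again takes negative values. □

### A.6 Proof of Proposition 1

We use Ramsey's theorem to find a set on which $e$ is nearly a function of the ranks. This device is familiar from Moran et al. [1985]. See also Yu and Chow [1991] for a related minimax result in estimation.

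A valid $e$ is bounded by $N!$. Almost every i.i.d. uniform sequence yields an infinite set in which every $N$-tuple of distinct elements is a Lebesgue point of $e$. Fix $\eta>0$, and color each $N$-subset by the values of $e$ at its $N!$ arrangements, rounded down to multiples of $\eta$. There are finitely many colors, so that Ramsey's theorem gives an infinite subset whose $N$-subsets all share one color. On its tuples we have $e\le e^\circ+\eta$, where $e^\circ$ is a function of the rank vector with an average of at most 1.

Choose $x_1<\dots<x_K$ in this subset. For small $h$, let $F_h$ be uniform on $\bigcup_i[x_i,x_i+h]$. Under the $\Pi$-mixture of $(F_h,\Psi\circ F_h)$, we can write $Z_j=F_h^{-1}(U_j)$, where $U$ has an absolutely continuous law that does not depend on $h$ or $K$. Explicitly,

$$Z_j=x_{i_j}+h\,(KU_j-i_j+1),\qquad i_j=\lceil KU_j\rceil .$$

On the event that the $i_j$ are distinct, the Lebesgue point property gives $e(Z)\to e(x_{i_1},\dots,x_{i_N})$ in probability as $h\to0$. The probability of this event tends to one as $K\to\infty$. Since $\log(e+\eta)$ is bounded, the infimum in the proposition is at most

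$$\mathbb E\log(e^\circ+2\eta)\le R[\log e_\Pi]+\log(1+2\eta),$$

where the last step is Gibbs' inequality. Letting $\eta\to0$ completes the proof. □
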